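\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\msg}{\mathbf{m}}

\newtheorem{theorem}{\it Theorem}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}

\begin{document}

\title{Feedback Capacity of Parallel ACGN Channels and an All-Pass Filter: A Short Proof of the Power Allocation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

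\begin{abstract}
In this paper, we give a short proof of the lower bound of Fang and Zhu on the feedback capacity of parallel additive colored Gaussian noise (ACGN) channels. With a suitable input, the channel output is a white Gaussian sequence plus a function of the past of that sequence, and the bound follows because conditioning reduces entropy. No Kalman filter, Riccati theory, or Bode integral is needed. Two matrix factors appear in the wrong order in the original statement; we prove the bound with the correct order, and show that the printed version can fail when the factors do not commute. The same identity also gives a recursive coding scheme that achieves the bound.
\end{abstract}

\section{Introduction}

The feedback capacity of additive colored Gaussian noise (ACGN) channels was characterized as a limit by Cover and Pombra \cite{cover1989}, and much of the later work has sought explicit rates and codes. We refer to \cite{kim2010} for the history of the single channel, and to \cite{liu2017,derpich2024,su2026second,fay2026,su2026hermite} for subsequent developments. Fewer results concern parallel channels. For these, Fang and Zhu \cite[Theorem~2]{fang2021} gave an explicit lower bound in the form of a power allocation problem. Their proof whitens a Kalman filter by a Kronecker product calculation, solves an algebraic Riccati equation, invokes the stability of the filter, transforms the loop through a chain of block diagrams, and evaluates the entropy rate by the Bode integral. Sabag, Kostina, and Hassibi \cite{sabag2021} later expressed the capacity itself as a convex program. Lower bounds can be read off from its feasible points, but that theorem also rests on Kalman filtering and Riccati theory.

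In this paper, we prove the bound from a geometric series, one telescoping identity, and elementary properties of entropy. The proof consists of Proposition~\ref{prop} and the paragraph following Theorem~\ref{main}, together with the standard formula \eqref{hv}, which is also proved here. The statement needs one correction: the formula printed in \cite{fang2021} multiplies the autoregressive and moving average factors of the noise filter in reverse order. This makes no difference when they commute, but otherwise the printed bound can exceed the capacity (Example~\ref{counter}). With the order corrected, we prove the bound for all the noises and allocations considered in \cite{fang2021}.

Several ingredients come from earlier work. The recursion \eqref{loop} is that of Schalkwijk and Kailath \cite{sk1966} in time-invariant form (cf.\ \cite{elia2004}), and the decoding argument in Theorem~\ref{coding} is theirs. Extensions of their scheme to a single ACGN channel are found in, e.g., \cite{butman1976,elia2004,kim2006,kim2010,su2026second}. For a single channel, all-pass factors of the output filter appear in \cite{kim2010,liu2017,su2026hermite}. The input gain $C$ is, up to the correction, that of \cite{fang2021}. What we add is the identity \eqref{key}, which reduces colored vector noise to white noise directly. It removes the need for a spectral entropy formula and Jensen's formula, as in \cite{kim2010,fang2021}, and for the asymptotics of an optimal estimator, as in \cite{sabag2021,su2026hermite}.

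Section~II fixes the channel and noise models. Section~III contains the proof, the counterexample, and the coding scheme. Section~IV concludes.

\section{Preliminaries}

Random vectors are real and are set in boldface, and logarithms are binary. We write $h$ for differential entropy, $\bx_{0,\ldots,k}$ for $(\bx_0,\ldots,\bx_k)$, and $\bx_{<k}$ for $(\bx_j)_{j<k}$. The entropy rate is $h_\infty(\bx)=\limsup_{k\to\infty}h(\bx_{0,\ldots,k})/(k+1)$. The facts about entropy that we use are the chain rule, the Gaussian formula and its maximality, the effect of a linear change of variables, and that conditioning does not increase entropy \cite{cover2006}.

\subsection{Feedback Capacity}

The $n$ parallel channels are described by
\begin{equation*}
\by_k=\bx_k+\bv_k,\qquad \bx_k,\by_k,\bv_k\in\mathbb{R}^n,
\end{equation*}
with input $\bx_k$, output $\by_k$, and stationary Gaussian noise $\bv_k$. The input $\bx_k$ may depend on a message independent of the noise, and on the noise before time $k$, which feedback reveals to the encoder. We work with the definition used in \cite{fang2021}.

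\begin{definition}
For $\overline{P}>0$, the feedback capacity is
\begin{equation}\label{cf}
C_{\mathrm{f}}=\sup\left[h_\infty(\by)-h_\infty(\bv)\right],
\end{equation}
taken over inputs with $\lim_{k\to\infty}\frac{1}{k+1}\sum_{i=0}^{k}\E\|\bx_i\|^2\leq\overline{P}$.
\end{definition}

As in the proof in \cite{fang2021}, steady-state inputs of the form $\bx_k=\sum_{i\geq1}B_i\bv_{k-i}$ are admitted. Theorem~\ref{coding} will show that the bound also holds when the encoder starts at time $0$ with no knowledge of earlier noise, and when capacity is defined by codes with vanishing error probability.

\subsection{Noise Model}

The noise is the autoregressive moving average (ARMA) process
\begin{equation}\label{arma}
\bv_k=\sum_{i=1}^{p}F_i\bv_{k-i}+\widehat{\bv}_k+\sum_{j=1}^{q}G_j\widehat{\bv}_{k-j}.
\end{equation}
Here $\{\widehat{\bv}_k\}$ is zero-mean white Gaussian with covariance
\begin{equation*}
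\widehat{V}=U\Sigma U^{\T},\qquad \Sigma=\diag(\widehat{V}_1,\ldots,\widehat{V}_n)\succ0,
\end{equation*}
where $U$ is orthogonal with columns $u_1,\ldots,u_n$. The filter from $\widehat{\bv}$ to $\bv$ is $F(z)=D(z)^{-1}N(z)$, where
\begin{equation*}
D(z)=I-\sum_{i=1}^{p}F_iz^{-i},\qquad N(z)=I+\sum_{j=1}^{q}G_jz^{-j}.
\end{equation*}
As in \cite{fang2021}, it is stable and minimum-phase: neither $F$ nor $F^{-1}$ has a pole in $|z|\geq1$. On that region, therefore,
\begin{equation}\label{series}
F(z)=\sum_{i\geq0}\Phi_iz^{-i},\qquad F(z)^{-1}=\sum_{i\geq0}\Psi_iz^{-i},
\end{equation}
with absolutely summable coefficients and $\Phi_0=\Psi_0=I$. Our proofs use no other property of $F$.

We recall why
\begin{equation}\label{hv}
h_\infty(\bv)=h(\widehat{\bv}_0)=\sum_{\ell=1}^{n}\frac12\log\big(2\pi\mathrm{e}\widehat{V}_\ell\big).
\end{equation}
Let $\widetilde{\bv}_k=\sum_{i=0}^{k}\Psi_i\bv_{k-i}$. This vector is Gaussian, and $\widetilde{\bv}_k-\widehat{\bv}_k\to0$ in mean square by \eqref{series}. Hence
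\begin{equation*}
h(\widehat{\bv}_0)=h(\bv_k|\widehat{\bv}_{<k})\leq h(\bv_k|\bv_{0,\ldots,k-1})\leq h(\widetilde{\bv}_k)\to h(\widehat{\bv}_0),
\end{equation*}
and the chain rule gives \eqref{hv}, with the limit superior being a limit.

\section{Lower Bound on Feedback Capacity of Parallel ACGN Channels and a Recursive Code}

We first describe a recursion driven by white noise, in which the filter $F$ plays no part. The channel input will be a fixed matrix times its state.

\subsection{An All-Pass Filter}

Given $P_1,\ldots,P_n\geq0$ and any choice of signs, put
\begin{equation}\label{lambda}
\lambda_\ell=\pm\sqrt{1+P_\ell/\widehat{V}_\ell},\qquad \ell=1,\ldots,n.
\end{equation}
Let $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$, $K=\Lambda-\Lambda^{-1}$, and
\begin{equation*}
\Pi=\diag(P_1,\ldots,P_n)=\Lambda K\Sigma.
\end{equation*}
The sequence $\bw_k=U^{\T}\widehat{\bv}_k$ is white with covariance $\Sigma$. Define
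\begin{equation*}
\bs_k=-\sum_{i\geq1}\Lambda^{1-i}K\bw_{k-i},\qquad \be_k=\bs_k+\bw_k.
\end{equation*}
The $\ell$th coordinate of the series converges geometrically if $P_\ell>0$, and is identically zero if $P_\ell=0$. By construction,
\begin{equation}\label{loop}
\bs_{k+1}=\Lambda^{-1}\bs_k-K\bw_k=\Lambda\bs_k-K\be_k.
\end{equation}

\begin{proposition}\label{prop}
The state $\bs_k$ has covariance $\Pi$, and $\{\be_k\}$ is white Gaussian with covariance $\Pi+\Sigma$. For every $i\geq0$,
\begin{equation}\label{tele}
\Lambda^{-i}\bs_k+\bw_{k-i}=\be_{k-i}-\sum_{j=1}^{i}\Lambda^{j-i-1}K\be_{k-j}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The coordinates of $\bs_k$ are independent, and for $P_\ell>0$ the $\ell$th has variance
\begin{equation*}
\frac{(\lambda_\ell-\lambda_\ell^{-1})^2}{1-\lambda_\ell^{-2}}\,\widehat{V}_\ell=(\lambda_\ell^2-1)\widehat{V}_\ell=P_\ell.
\end{equation*}
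Since $\bw_k$ is independent of $\bs_k$, the covariance of $\be_k$ is $\Pi+\Sigma$, and $\E[\bs_{k+1}\be_k^{\T}]=\Lambda^{-1}\Pi-K\Sigma=0$. For $j>k$, the vector $\be_j$ is a linear function of $\bs_{k+1},\bw_{k+1},\ldots,\bw_j$, each of which is uncorrelated with $\be_k$. So $\{\be_k\}$ is white. Iterating the second form of \eqref{loop} gives $\bs_k=\Lambda^i\bs_{k-i}-\sum_{j=1}^{i}\Lambda^{j-1}K\be_{k-j}$. Multiplying by $\Lambda^{-i}$ and adding $\bw_{k-i}$ gives \eqref{tele}.
\end{IEEEproof}

\subsection{The Bound for Parallel ACGN Channels}

\begin{theorem}\label{main}
For the noise \eqref{arma},
\begin{equation}\label{bound}
C_{\mathrm{f}}\geq\max\sum_{\ell=1}^{n}\frac12\log\left(1+\frac{P_\ell}{\widehat{V}_\ell}\right).
\end{equation}
The maximum is over all $P_1,\ldots,P_n\geq0$ and all signs in \eqref{lambda} such that
\begin{equation}\label{power}
\tr\left(CU\Pi U^{\T}C^{\T}\right)=\overline{P},
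\end{equation}
where $C$ is the matrix determined by
\begin{equation}\label{C}
Cu_\ell=F(\lambda_\ell)u_\ell,\qquad \ell=1,\ldots,n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix an allocation satisfying \eqref{power}, and transmit $\bx_k=CU\bs_k$. By \eqref{series}, this is a stable, strictly causal filter of $\bv$, and by Proposition~\ref{prop} its power is $\overline{P}$. Read column by column, \eqref{C} says that $CU=\sum_{i\geq0}\Phi_iU\Lambda^{-i}$. Since also $\bv_k=\sum_{i\geq0}\Phi_iU\bw_{k-i}$, the output is
\begin{equation}\label{key}
\by_k=\sum_{i\geq0}\Phi_iU\left(\Lambda^{-i}\bs_k+\bw_{k-i}\right).
\end{equation}
The term $i=0$ is $U\be_k$, and by \eqref{tele} every other term is a function of $\be_{<k}$. In particular, all outputs before time $k$ are functions of $\be_{<k}$. As $\be_k$ is independent of $\be_{<k}$,
\begin{align*}
h(\by_k|\by_{0,\ldots,k-1})&\geq h(\by_k|\be_{<k})=h(U\be_k)\\
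&=\sum_{\ell=1}^{n}\frac12\log\big(2\pi\mathrm{e}(P_\ell+\widehat{V}_\ell)\big).
\end{align*}
By the chain rule, $h_\infty(\by)$ obeys the same bound. Subtracting \eqref{hv} gives \eqref{bound}.
\end{IEEEproof}

The constraint \eqref{power} can also be written as
\begin{equation}\label{power2}
\sum_{\ell=1}^{n}\|F(\lambda_\ell)u_\ell\|^2P_\ell=\overline{P}.
\end{equation}
For fixed signs, the left side is continuous, vanishes at the origin, and is at least $\sum_\ell P_\ell/(\sum_i\|\Psi_i\|)^2$. The feasible set is thus nonempty and compact, so the maximum in \eqref{bound} is attained. The signs may be chosen separately, which includes the two choices of a common sign considered in \cite{fang2021}.

For independent channels we recover \cite[Corollary~1]{fang2021}.

\begin{corollary}
If $\widehat{V}=\Sigma$ and $F(z)=\diag(f_1(z),\ldots,f_n(z))$, then \eqref{bound} holds under the constraint $\sum_{\ell}f_\ell(\lambda_\ell)^2P_\ell=\overline{P}$.
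\end{corollary}

\begin{IEEEproof}
Take $U=I$ in \eqref{power2}.
\end{IEEEproof}

We next compare \eqref{C} with the matrix printed in \cite[Theorem~2]{fang2021}, which we call $C'$:
\begin{equation*}
\mathrm{vec}(C')=(U^{-\T}\otimes I)\,\mathcal{N}\mathcal{D}^{-1}\,(U^{\T}\otimes I)\,\mathrm{vec}(I).
\end{equation*}
The matrices $\mathcal{N}=I+\sum_j\Lambda^{-j}\otimes G_j$ and $\mathcal{D}=I-\sum_i\Lambda^{-i}\otimes F_i$ are block diagonal, with blocks $N(\lambda_\ell)$ and $D(\lambda_\ell)$. Since $(U^{\T}\otimes I)\mathrm{vec}(X)=\mathrm{vec}(XU)$, the printed formula says that
\begin{equation*}
C'u_\ell=N(\lambda_\ell)D(\lambda_\ell)^{-1}u_\ell,
\end{equation*}
whereas $Cu_\ell=D(\lambda_\ell)^{-1}N(\lambda_\ell)u_\ell$. The reversal enters in the proof of \cite[Proposition~1]{fang2021}, where the inverse of $D^{-1}N$ is written as $DN^{-1}$.

Theorem~\ref{main} therefore gives the printed statement whenever $D$ and $N$ commute. This covers a single channel, independent channels, and all purely autoregressive or purely moving average vector noises. Because only \eqref{series} was used, it also gives the printed statement, with no commutativity assumption, if the noise filter is taken to be $ND^{-1}$. For the model \eqref{arma} in general, however, $\mathcal{N}\mathcal{D}^{-1}$ has to be replaced by $\mathcal{D}^{-1}\mathcal{N}$.

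\begin{example}\label{counter}
Let $n=2$, $p=q=1$, $\widehat{V}=U=I$, and $G_1=M-F_1$, where
\begin{equation*}
F_1=\begin{bmatrix}-36&144\\-9&36\end{bmatrix},\qquad
M=\frac18\begin{bmatrix}4&0\\1&0\end{bmatrix}.
\end{equation*}
Then $F_1^2=F_1M=0$ and $MF_1=F_1/2$, so that
\begin{align*}
F(z)&=I+Mz^{-1},\\
N(z)D(z)^{-1}&=I+Mz^{-1}+\tfrac12F_1z^{-2}.
\end{align*}
The filter is stable and minimum-phase, as $\det D(z)=1$ and $\det N(z)=1+1/(2z)$. Choose $P_1=15$, $P_2=0$, and $\Lambda=\diag(4,1)$. Then $C'u_1=(0,-1/4)^{\T}$, so the printed bound asserts that $C_{\mathrm{f}}\geq2$ at $\overline{P}=15/16$.

On the other hand, $\E\|\bv_k\|^2=2+17/64$ and $\|\by_k\|^2\leq2\|\bx_k\|^2+2\|\bv_k\|^2$. For any admissible input, the asymptotic average output power per coordinate is thus at most $15/16+2+17/64=205/64$. Gaussian maximality gives $h_\infty(\by)\leq\log(2\pi\mathrm{e}\cdot205/64)$, while $h_\infty(\bv)=\log(2\pi\mathrm{e})$. Hence $C_{\mathrm{f}}\leq\log(205/64)<2$.
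\end{example}

Finally, cutting the sums off at time $0$ turns the input of Theorem~\ref{main} into a recursive code. Call a coordinate $\ell$ active if $P_\ell>0$.

\begin{theorem}\label{coding}
Fix an allocation satisfying \eqref{power}, and let $R=\sum_\ell\log|\lambda_\ell|$ be its rate in \eqref{bound}. Let the message $\msg\in[0,1]^n$ vanish in the inactive coordinates. Starting from $\widetilde{\bs}_0=\msg$, let the encoder run
\begin{equation}\label{code}
\left\{\begin{array}{rcl}
\bx_k&=&\big(\sum_{i=0}^{k}\Phi_iU\Lambda^{-i}\big)\widetilde{\bs}_k,\\[1mm]
\widetilde{\bw}_k&=&U^{\T}\sum_{i=0}^{k}\Psi_i(\by_{k-i}-\bx_{k-i}),\\[1mm]
\widetilde{\bs}_{k+1}&=&\Lambda^{-1}\widetilde{\bs}_k-K\widetilde{\bw}_k.
\end{array}\right.
\end{equation}
Then $\E\|\bx_k\|^2\to\overline{P}$ uniformly in the message. A uniformly distributed message gives $h_\infty(\by)-h_\infty(\bv)\geq R$, and every rate below $R$ is achievable with vanishing error probability.
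\end{theorem}

\begin{IEEEproof}
We have $\widetilde{\bw}_k=U^{\T}\widetilde{\bv}_k$, so $\mathbf{d}_k=\widetilde{\bs}_k-\bs_k$ satisfies
\begin{equation*}
\mathbf{d}_{k+1}=\Lambda^{-1}\mathbf{d}_k-KU^{\T}(\widetilde{\bv}_k-\widehat{\bv}_k).
\end{equation*}
The inactive coordinates of $\mathbf{d}_k$ are zero. In the active ones, this is a strict contraction whose input tends to zero in mean square. Hence $\mathbf{d}_k\to0$ in mean square, uniformly in the message, and $\E[\widetilde{\bs}_k\widetilde{\bs}_k^{\T}]\to\Pi$. The gain in \eqref{code} tends to $CU$, which proves the claim on power.

Put $\widetilde{\be}_k=\widetilde{\bs}_k+\widetilde{\bw}_k$. From $FF^{-1}=I$ we get $\bv_k=\sum_{i=0}^{k}\Phi_iU\widetilde{\bw}_{k-i}$. Thus \eqref{tele} and \eqref{key} hold for the variables with tildes, with $i$ restricted to $0,\ldots,k$. So $\by_k$ equals $U\widetilde{\be}_k$ plus a fixed linear function of $\widetilde{\be}_{0,\ldots,k-1}$, and the receiver can solve for $\widetilde{\be}_0,\widetilde{\be}_1,\ldots$ in turn. After $k$ channel uses it knows
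\begin{equation}\label{estimate}
\sum_{j=0}^{k-1}\Lambda^{-j-1}K\widetilde{\be}_j=\msg-\Lambda^{-k}\widetilde{\bs}_k.
\end{equation}

From now on, restrict $\msg$, $\widetilde{\bs}_k$, and $\Lambda$ to the active coordinates. Let $\msg$ be uniform on the unit cube, so that $h(\msg)=0$. Given $\msg$, the map from noise to output is affine and unit triangular. Together with \eqref{estimate}, this yields
\begin{align*}
&h(\by_{0,\ldots,k-1})-h(\bv_{0,\ldots,k-1})=I(\msg;\by_{0,\ldots,k-1})\\
&\qquad\geq-h(\Lambda^{-k}\widetilde{\bs}_k)=kR-h(\widetilde{\bs}_k).
\end{align*}
The second moments of $\widetilde{\bs}_k$ are bounded, so $h(\widetilde{\bs}_k)$ is bounded above. Dividing by $k$ proves the claim on entropy rates.

For a code of length $k$, fix $0<\varepsilon<1$ and let the $\ell$th coordinate of $\msg$ range over the multiples of $|\lambda_\ell|^{-(1-\varepsilon)k}$ in $[0,1]$. The rate is at least $(1-\varepsilon)R$. Rounding \eqref{estimate} to this grid fails only if, for some $\ell$, the $\ell$th coordinate of $\widetilde{\bs}_k$ has magnitude at least $|\lambda_\ell|^{\varepsilon k}/2$. By Chebyshev's inequality, the probability of this tends to zero. The average power is $\overline{P}+o(1)$, and appending $o(k)$ idle channel uses brings it to at most $\overline{P}$.
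\end{IEEEproof}

\section{Conclusion}

We have derived the power allocation bound of \cite{fang2021}, with its order of factors corrected, from one identity for the channel output. The argument uses only the summability of the noise filter and its inverse, so it applies to non-rational filters as well, and its truncated form gives a code that achieves the bound. It does not address tightness; comparison with the convex program of \cite{sabag2021} is a natural way to study for which noises the bound equals the capacity.

\end{document}
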